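# Limits of semidefinite packing formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a small semidefinite packing program can approximate the weighted Lovász $\vartheta$ function. For an explicit perfect graph on $n$ nodes, the best ratio achievable with $m$ constraints and $d\times d$ matrices is $\Theta\big(\sqrt n/(\ln^2 n\,\ln m\,\ln d)\big)$ whenever $n^9\le m,d\le \exp(n^{1/10})$, although a linear program of size $O(n)$ is exact. Ratio $O(\sqrt n)$ is achievable for every graph, so the exponent $1/2$ is sharp. The lower bound is unconditional. It extends to nested packing functions, circuits of packing programs, and approximately enforced covering constraints.

## 1 Introduction

We ask which weighted optimization problems can be approximated by programs of the form

$$
\begin{aligned} f(w)=\max\quad & \Big\langle \sum_{j=1}^n w_jC_j,\;X\Big\rangle\\ \text{s.t.}\quad &\langle A_i,X\rangle\le 1,\quad i=1,\dots,m,\\ &X\succeq 0,\end{aligned}\tag{1}
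$$

where $w\in\mathbb R^n_+$ is the weight vector and the $C_j$ and $A_i$ are positive semidefinite $d\times d$ matrices. These *packing SDPs* admit width-independent parallel algorithms [1, 7, 13], so a reformulation as (1) is valuable.

Iyengar, Phillips and Stein [6] recast several semidefinite relaxations as packing SDPs. Their MAXCUT formulation has only packing constraints. For the Lovász $\vartheta$ function they add the equality $\operatorname{Tr}X=1$, and they stress its importance. We show that this equality cannot be removed, even if one changes the variables, enlarges the program enormously and accepts a polynomial error.

Our results are the following.

- (a) In Section 2.1 we describe a perfect graph $G_h$ on $n=4^h$ nodes. In Section 3 we show that if $\vartheta(G_h,w)\le f(w)\le\rho\,\vartheta(G_h,w)$ for all $w\ge0$, then
$$
\rho\ge\frac{\sqrt n}{\kappa(m)\kappa(d)},\qquad\text{where }\ \kappa(d)=\Big(\frac h2+1\Big)\ln(e\,2^hd).\tag{2}
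$$
No assumption is made on the magnitude or computability of the matrices. We know of no earlier superpolynomial separation between packing formulations and general ones. The rank methods for extended formulations [3, 10, 11, 18] cannot give one, because our function has a linear program of size $O(n)$.

- (b) In Section 4 we match (2) up to a constant factor, over a wide range of sizes, using only *linear* packing programs. We also record that every monotone norm has a small packing LP with ratio $3\sqrt n$. For stable sets, an LP with ratio $O(\sqrt n)$ was observed by Bazzi et al. [2], using a result of Feige and Jozeph.

- (c) In Sections 5.1 and 5.2 we let packing SDPs serve as the constraints, or supply the weights, of other packing SDPs. At polynomial size, $\Theta(\ln n/\ln\ln n)$ levels are necessary and sufficient to reach ratio $n^{1/2-\delta}$. Circuits of general LP gates were introduced by Oliveira and Pudlák [12], and Sheshadri [16] proves lower bounds for a class of them. Our function is a single small LP, so its difficulty comes from positivity alone.

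- (d) In Section 5.3 we measure the cost of keeping the trace equality. The Lagrangian relaxation of any polynomial-size formulation needs multipliers whose sum is $\Omega(\sqrt n/\ln^4n)$ times the optimal value. The iteration bound in [6] is proportional to the bound imposed on this sum.

The proof is guided by round elimination for quantum pointer jumping [9] and by the link between semidefinite formulations and quantum messages [3], although it uses no communication theorem. Our function is an iterated $\ell_1(\ell_\infty)$ norm. Qiu [14], following Bourgain, showed that such norms have large constants in martingale inequalities, and the index in Section 3 is similar in form to his Stein-type constant.

Our bounds concern formulations in which the weights enter the objective linearly, as is usual for extended formulations. They are not lower bounds on arbitrary algorithms. They also do not cover non-monotone packing functions, such as the function $\sum_{i,j}|X_{ij}|$ that [6] uses for sparse PCA.

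### 1.1 Notation and preliminaries

We write $\mathcal S^d_+$ for the positive semidefinite $d\times d$ matrices and $\mathbf 1_U$ for the indicator vector of a set $U$. We set $C(w)=\sum_jw_jC_j$ and $A(y)=\sum_iy_iA_i$. Maxima of vectors are coordinatewise.

A *monotone norm* on $\mathbb R^m_+$ is a convex, positively homogeneous, nondecreasing function that is positive away from $0$. Its *polar*
$$g^\circ(y)=\max\{y^\top u: u\ge0,\ g(u)\le1\}$$
is a monotone norm, and $g^{\circ\circ}=g$. We say that $f$ *approximates $\varphi$ with ratio $\rho$* if $\varphi\le f\le\rho\varphi$.

## 2 Packing formulations

We allow nonlinear packing constraints, as in [6].

**Definition 1.** Let $g$ be a monotone norm on $\mathbb R^m_+$. A *packing SDP of order $d$ with constraint norm $g$* is a program
$$
f(w)=\max\big\{\langle C(w),X\rangle:\ g(\langle A_1,X\rangle,\dots,\langle A_m,X\rangle)\le1,\ X\in\mathcal S^d_+\big\},\tag{3}
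$$
where $A_i,C_j\in\mathcal S^d_+$, each $C_j\neq0$, and $\sum_iA_i\succ0$.

The last condition makes the feasible region bounded. Whenever $f$ is finite, it can be arranged by discarding the common kernel of the $A_i$. The value $f$ is a monotone norm, and
$$
f(w)=\min\{g^\circ(y):\ y\ge0,\ C(w)\preceq A(y)\}.\tag{4}
$$
Here "$\le$" is weak duality. For "$\ge$", note that every $X\succeq0$ of unit trace satisfies $\langle C(w),X\rangle\le\max\{\langle A(y),X\rangle: y\ge 0,\ g^\circ(y)\le f(w)\}$, and apply the minimax theorem.

**Definition 2.** Linear functions with positive coefficients have *depth* $0$. The value of (3) has *depth $r$ and orders* $(d_1,\dots,d_r)$ if $d=d_r$ and $g$ has depth $r-1$ and orders $(d_1,\dots,d_{r-1})$.

Examples include:

1. The norm $\|u\|_\infty$ on $\mathbb R^m_+$ has depth $1$ and order $m$. Take $C_i=e_ie_i^\top$ and the constraint $\operatorname{Tr}X\le1$. With other diagonal $C_i$, the same holds for any norm that is a maximum of $m$ nonnegative linear functions.
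2. The value of (1) has depth $2$ and orders $(m,d)$.
3. Taking the polar of a norm on $\mathbb R^k_+$ adds one level, of order $k$. Take $A_i=C_i=e_ie_i^\top$. The polar of (1) is
$$\min\{\max_i\langle A_i,X\rangle:\ \langle C_j,X\rangle\ge w_j\ \forall j,\ X\succeq0\},$$
which therefore has depth $3$. The coloring SDP in [6] is of this type after rescaling.
4. Constraints $(\sum_k\langle A_{ik},X\rangle^2)^{1/2}\le1$ with $A_{ik}\succeq0$ give a value within a factor $8/3$ of a depth-$4$ norm, with orders polynomial in the size of the program. Indeed, the constraint norm is the polar of a sum of Euclidean norms, and this sum is approximated by placing copies of the LP (9) below side by side.

### 2.1 The hard instance

Let $V_t$ be the set of words of length $t$ over the four letters $(a,b)\in\{0,1\}^2$. The graph $G_h$ has node set $V_h$. Two nodes are adjacent if, at the first position where they differ, their letters have the same second bit $b$.

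Let $\alpha_h(w)$ be the maximum weight of a stable set, and let $w_v$ be the restriction of $w$ to the nodes that begin with $v$. Then $\alpha_0(w)=w$ and
$$
\alpha_h(w)=\sum_b\max_a\alpha_{h-1}(w_{(a,b)}),\qquad \alpha^\circ_h(z)=\max_b\sum_a\alpha^\circ_{h-1}(z_{(a,b)}).\tag{5}
$$
The second formula follows from the first, because polarity exchanges sums and maxima over disjoint blocks. It shows that $\alpha_h^\circ$ is the maximum weight of a clique. The weighted $\vartheta$ function lies between $\alpha_h$ and the fractional clique cover number $\alpha_h^{\circ\circ}$ [5], so $\vartheta(G_h,\cdot)=\alpha_h$. By (5), $\alpha_h$ is also the longest path in a series-parallel network.

We say that a node set *contains* a word $v$ if one of its nodes begins with $v$. Maximal cliques and stable sets are built from the empty word as follows.

- A maximal clique containing $v$ chooses a bit $b$ and contains $v(0,b)$ and $v(1,b)$.
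- A maximal stable set containing $v$ chooses bits $a_0,a_1$ and contains $v(a_0,0)$ and $v(a_1,1)$.

All these sets have $2^h=\sqrt n$ nodes.

We first check that the constraints used for $\vartheta$ in [6] express $\alpha_h$ exactly. They define the region
$$
\mathcal F=\{X\succeq0:\ \operatorname{Tr}X=1,\ \ \langle I\pm(e_ie_k^\top+e_ke_i^\top),X\rangle\le1\ \text{ for all edges } ik\},\tag{6}
$$
which consists of the positive semidefinite matrices of unit trace that vanish on the edges.

**Lemma 1.** *There are $C_j\in\mathcal S^n_+$ with $\alpha_h(w)=\max_{X\in\mathcal F}\langle C(w),X\rangle$ for all $w\ge0$.*

*Proof.* View $V_h$ as a vector space over $\mathbb F_2$. For nodes $j=((a_t,b_t))_t$ and $\gamma=((a'_t,b'_t))_t$, let
$$\chi_j(\gamma)=(-1)^{\sum_t(a_tb'_{h+1-t}+b_ta'_{h+1-t})},\qquad C_j=2^{-h}\chi_j\chi_j^\top.$$
The vectors $\chi_j$ are orthogonal, and the $(i,k)$ entry of $C(\mathbf 1_U)$ is $2^{-h}\sum_{j\in U}\chi_j(i+k)$.

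Suppose the first nonzero letter of $i+k$ is $(a',b')$, in position $h+1-t$. Then $\chi_j(i+k)$ depends only on the first $t$ letters of $j$, and the last of these contributes the factor $(-1)^{a_tb'+b_ta'}$. If $ik$ is an edge, then $(a',b')=(1,0)$, and the sum over a maximal stable set cancels. Otherwise $b'=1$, and the sum over a maximal clique cancels.

Hence for a maximal stable set $S$, the matrix $X=C(\mathbf 1_S)/n$ lies in $\mathcal F$ and has $\langle C_j,X\rangle=1$ for $j\in S$. So the maximum is at least $\alpha_h(w)$.

For a maximal clique $Q$, the matrix $C(\mathbf 1_Q)$ equals $I$ off the edges. Thus for every $X\in\mathcal F$, the vector $z=(\langle C_j,X\rangle)_j$ has $\alpha_h^\circ(z)=1$, and $w^\top z\le\alpha_h(w)$. $\square$

## 3 Lagrange multipliers and the lower bound

In this section we show that a packing SDP that is small on all cliques is small on a random stable set.

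Let $Q$ be a uniformly random maximal clique. Let $S$ be uniformly random among the maximal stable sets that always choose $a_0=a_1$. Each contains a given word of length $t$ with probability $2^{-t}$. Swapping the two bits of every letter exchanges the two distributions, so the roles of $Q$ and $S$ may be exchanged in everything below.

For a vector-valued function $y(Q)$ and a word $v$, define
$$\bar y_v=\mathbb E[y(Q)\mid Q\text{ contains }v],\qquad y^*(S)=\max_{j\in S}\bar y_j .$$
A *family* $x$ assigns a nonnegative vector, or a positive semidefinite matrix, $x_j(Q)$ to each $Q$ and each node $j\in Q$. Define
$$x(Q)=\sum_{j\in Q}x_j(Q),\qquad \tilde x_j=\mathbb E[x_j(Q)\mid j\in Q],\qquad \tilde x(S)=\sum_{j\in S}\tilde x_j .$$
We call $x(Q)$ the *total* of the family. For a family $u$ on stable sets and a function $y$ on cliques,
$$
\mathbb E_S\sum_{j\in S}u_j(S)^\top\bar y_j=2^{-h}\sum_{j\in V_h}\tilde u_j^\top\bar y_j=\mathbb E_Q\,\tilde u(Q)^\top y(Q).\tag{7}
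$$
The same computation gives $\mathbb E\,\tilde x(S)=\mathbb E\,x(Q)$.

**Definition 3.** The *index* of a monotone norm $f$ on $\mathbb R^k_+$ is
$$\tau(f)=\sup\{\mathbb E\,f(\tilde x(S)):\ x\text{ a family in }\mathbb R^k_+,\ f(x(Q))\le1\text{ for all }Q\}.$$

Constant families show that $\tau(f)\ge1$. Linear functions have index $1$.

The next lemma combines dual solutions for all the cliques into a dual solution for a stable set. It is proved in Appendix A.

**Lemma 2.** *Let $A_i\in\mathcal S^d_+$ with $\sum_iA_i\succ0$. Let $B$ be a family in $\mathcal S^d_+$, and suppose $B(Q)\preceq A(y(Q))$ for strictly positive vectors $y(Q)$. Then there is a function $\xi(S)\ge0$ with $\mathbb E\,e^{\xi}\le ed$ such that*
$$\tilde B(S)\preceq(h/2+1)\,\xi(S)\,A(y^*(S))\qquad\text{for all }S.$$

We use the exponential moment as follows. Suppose $R\ge1$, and let $\Gamma$ be a random variable with $0\le\Gamma\le R\mu$ and $\mathbb E\,\Gamma\le\mu$. Taking $\lambda=\ln(dR)$ in the inequality $\xi\le\lambda+e^{\xi-\lambda-1}$ gives
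$$
\mathbb E[\xi\Gamma]\le\lambda\mu+R\mu\, d\,e^{-\lambda}=\mu\ln(edR).\tag{8}
$$

**Theorem 1.** *If $f$ is the value of a packing SDP of order $d$ with constraint norm $g$, then $\tau(f)\le\kappa(d)\,\tau(g)$.*

*Proof.* By scaling, it suffices to consider a family with $f(x(Q))<1$ for all $Q$. By (4) there are strictly positive vectors $y(Q)$ with $g^\circ(y(Q))\le1$ and $C(x(Q))\preceq A(y(Q))$. Apply Lemma 2 to $B_j(Q)=C(x_j(Q))$ and use (4) again. This gives
$$f(\tilde x(S))\le(h/2+1)\,\xi(S)\,\Gamma(S),\qquad\text{where }\ \Gamma(S)=g^\circ(y^*(S)).$$
By convexity $g^\circ(\bar y_j)\le1$. Since $y^*(S)\le\sum_{j\in S}\bar y_j$, we have $\Gamma\le2^h\le 2^h\tau(g)$.

Next we bound the mean of $\Gamma$. For each $S$, choose $u(S)\ge0$ with $g(u(S))\le1$ and $u(S)^\top y^*(S)=\Gamma(S)$. Assign each coordinate of $u(S)$ to a node $j\in S$ at which the same coordinate of $y^*(S)$ is attained. This defines a family $u_j(S)$ with total $u(S)$, and $\Gamma(S)=\sum_{j\in S}u_j(S)^\top\bar y_j$. By (7),
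$$\mathbb E\,\Gamma=\mathbb E_Q\,\tilde u(Q)^\top y(Q)\le\mathbb E_Q\,g(\tilde u(Q))\le\tau(g),$$
where the last step is Definition 3 with $Q$ and $S$ exchanged. Now (8), with $\mu=\tau(g)$ and $R=2^h$, gives $\mathbb E f(\tilde x(S))\le\kappa(d)\tau(g)$. $\square$

**Theorem 2.** *Let $f$ be a norm on $\mathbb R^{V_h}_+$ of depth $r$ and orders $(d_1,\dots,d_r)$. Then*
$$\mathbb E\,f(\mathbf 1_S)\le\kappa(d_1)\cdots\kappa(d_r)\,\max_Qf(\mathbf 1_Q).$$
*In particular, if $f$ approximates $\alpha_h$ with ratio $\rho$, then $\rho\ge\sqrt n/\prod_i\kappa(d_i)$.*

*Proof.* Theorem 1 and induction give $\tau(f)\le\prod_i\kappa(d_i)$. The family $x_j(Q)=e_j$ has $x(Q)=\mathbf 1_Q$ and $\tilde x(S)=\mathbf 1_S$, so scaling it gives the first claim. The second follows because $\alpha_h(\mathbf 1_Q)=1$ and $\alpha_h(\mathbf 1_S)=\sqrt n$. $\square$

## 4 Constructing packing formulations

All matrices in this section are diagonal.

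### 4.1 A matching formulation for $G_h$

Both $\alpha_p$ and $\alpha_p^\circ$ are exactly the maximum of at most $4^{2^p}$ linear functions, one for each maximal stable set or clique. Appendix B shows what a random sample of these functions achieves.

**Lemma 3.** *Let $p\ge1$, and let $\beta$ be a power of two with $1\le\beta\le2^{p/2}$. Each of $\alpha_p$ and $\alpha_p^\circ$ is approximated with ratio $784\cdot2^p/(\beta p^2)$ by a maximum of at most $e^{10\beta p}$ nonnegative linear functions.*

Each level of depth can handle one block of letters.

**Lemma 4.** *Let $h=p_1+\dots+p_r$. Suppose that $\alpha_{p_i}$ and $\alpha^\circ_{p_i}$ are each approximated with ratio $\rho_i$ by a maximum of $N_i$ nonnegative linear functions. Then $\alpha_h$ and $\alpha_h^\circ$ are approximated with ratio $\prod_i\rho_i$ by norms of depth $r$ and orders $d_i\le nN_i$. For $r=2$ these norms are the values of packing LPs with $N_1$ constraints.*

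*Proof.* The case $r=1$ is Example 1. For $r>1$, put $p=p_r$, $q=h-p$ and $\rho'=\rho_1\cdots\rho_{r-1}$. By induction, a norm $g$ of depth $r-1$ approximates $\alpha_q^\circ$ with ratio $\rho'$. Then $\rho'g^\circ$ approximates $\alpha_q$ with ratio $\rho'$.

Let $\max_kc_k^\top w$ approximate $\alpha_p$ with ratio $\rho_r$, and consider
$$f(w)=\max\Big\{\rho'\sum_{v\in V_q}\sum_kx_{vk}\,c_k^\top w_v:\ g\Big(\big(\textstyle\sum_kx_{vk}\big)_{v\in V_q}\Big)\le1,\ x\ge0\Big\}.$$
This is a diagonal program (3) of order $4^qN_r$, and its value is $\rho'g^\circ\big((\max_kc_k^\top w_v)_v\big)$. By (5), $\alpha_h(w)=\alpha_q\big((\alpha_p(w_v))_v\big)$. Hence $f$ has ratio $\rho'\rho_r$. The argument for $\alpha_h^\circ$ is the same. $\square$

**Theorem 3.** *Fix $r$, and let $n^9\le d_i\le\exp(n^{1/(5r)})$ for $i=1,\dots,r$. As $n\to\infty$, the best ratio for $\alpha_h$ among norms of depth $r$ with orders at most $(d_1,\dots,d_r)$ is*
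$$\Theta\Big(\frac{\sqrt n}{\prod_{i=1}^r(\ln n\,\ln d_i)}\Big).$$
*The constants depend only on $r$, and diagonal matrices attain the bound.*

*Proof.* The lower bound is Theorem 2. For the upper bound, split $h$ into parts $p_i\in\{\lfloor h/r\rfloor,\lceil h/r\rceil\}$. Let $\beta_i$ be the largest power of two with $10\beta_ip_i\le\ln(d_i/n)$.

Since $\ln(d_i/n)\ge\frac89\ln d_i\ge10h$, we have $\beta_i\ge1$ and $\beta_ip_i\ge(\ln d_i)/23$. For large $n$ we also have $\beta_i\le n^{1/(5r)}\le2^{p_i/2}$. Lemma 3 therefore gives $N_i\le d_i/n$ and $\rho_i=O\big(2^{p_i}/(p_i\ln d_i)\big)$. Apply Lemma 4. $\square$

### 4.2 A formulation for every monotone norm

The following routine consequence of John's theorem shows that no instance is much worse than $G_h$.

**Lemma 5.** *Every monotone norm $\varphi$ on $\mathbb R^n_+$ is approximated with ratio $3\sqrt n$ by a packing LP with $n+1$ constraints and $O(n\ln n)$ variables.*

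*Proof.* The John ellipsoid [8] of $\{u:\varphi(|u|)\le1\}$ is unique, so it is invariant under sign changes. Hence $\varphi(w)\le\|Dw\|_2\le\sqrt n\,\varphi(w)$ for a positive diagonal matrix $D$.

It remains to approximate the Euclidean norm. With $0\le k\le\lceil\log_2(2\sqrt n)\rceil$, consider
$$
\max\Big\{\sum_{j,k}2^{-k}w_jx_{jk}:\ \sum_kx_{jk}\le1\ \ \forall j,\quad\sum_{j,k}4^{-k}x_{jk}\le1,\quad x\ge0\Big\}.\tag{9}
$$
By the Cauchy–Schwarz inequality its value is at most $\|w\|_2$. Conversely, let $\|w\|_2=1$. For each $j$ with $w_j\ge1/(2\sqrt n)$, set $x_{jk}=1$ for the $k$ with $2^{-k}\le w_j<2^{1-k}$. This solution is feasible and has value at least $\frac12\cdot\frac34$. So $8/3$ times (9) approximates $\|w\|_2$ with ratio $8/3$. $\square$

## 5 Complexity results for specific classes of formulations

Table 1 summarizes this section.

| Formulation | Best ratio for $\vartheta(G_h,\cdot)$ |
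|---|---|
| General LP, or packing SDP with a trace equality | $1$ |
| Packing LP or packing SDP (1) | $\Theta(\sqrt n/\ln^4n)$ |
| Nested packing functions of fixed depth $r$ | $\Theta(\sqrt n/\ln^{2r}n)$ |
| Circuit of programs (1) of fixed depth $r$ | $\Theta(\sqrt n/\ln^{4r}n)$ |
| Packing and covering with tolerance $\epsilon$ | between $\Omega(\epsilon\sqrt n/\ln^4n)$ and $1+\epsilon\sqrt n$ |

Table 1: Approximation ratios at size $n^c$, for any fixed $c\ge9$.

### 5.1 Linear and nested packing functions

Theorem 2 converts a target ratio into a lower bound on size or depth. For upper bounds, use Lemma 4 with $\rho_i=1$ and $N_i\le4^{2^{p_i}}$. Two blocks of length about $h/2$ give a packing LP of size $\exp(O(n^{1/4}))$. Blocks of length $\lfloor\log_2h\rfloor$, with a shorter last block if needed, give orders at most $n^2$. We obtain the following.

**Corollary 1.** *Fix $0<\delta\le1/2$.*

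(i) *A program (1) that approximates $\alpha_h$ with ratio $O(n^{1/2-\delta})$ has $\max\{m,d\}\ge\exp(\Omega(n^{\delta/2}/\ln n))$. For any constant ratio, including $1$, the smallest size is $\exp(n^{1/4+o(1)})$.*

(ii) *With orders at most $n^c$ for a fixed $c\ge2$, depth $\Omega(\ln n/\ln\ln n)$ is necessary for ratio $O(n^{1/2-\delta})$. Depth $O(\ln n/\ln\ln n)$ suffices for an exact formulation.*

### 5.2 Circuits of packing SDPs

A *circuit of size $s$* has at most $s$ gates. Each gate computes the value of a program (1) with $m,d\le s$, whose weights are input weights or values of earlier gates. The *depth* of the circuit is the largest number of gates on a path. Appendix C proves the following.

**Theorem 4.** *If a circuit of size $s$ and depth $r$ approximates $\alpha_h$ with ratio $\rho$, then $\rho\ge\sqrt n/(4K^r)$, where*
$$K=(h+2)\ln(2es^2)\,\kappa(2^{h+2}s)=O(\ln^2n\,\ln^2(ns)).$$

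For the upper bound in Table 1, use (5) to write $\alpha_h$ as $r$ layers of functions $\alpha_p$ with $p\approx h/r$, and replace each by the packing LP of Theorem 3. Taking $p\le\log_2h$ instead gives an exact circuit of polynomial size. So depth $\Theta(\ln n/\ln\ln n)$ is again necessary and sufficient for ratio $n^{1/2-\delta}$.

### 5.3 The trace equality and covering constraints

Suppose we add the constraint $\operatorname{Tr}X=\omega_x$ to (1). The method of [6] solves the Lagrangian relaxation
$$\min\{L(y):\ y\ge0,\ \|y\|_1\le\omega_v\},\qquad L(y)=\|y\|_1+\omega_x\lambda_{\max}(C(w)-A(y)).$$

**Corollary 2.** *Suppose the program with the trace equality has value at least $\alpha_h(w)$ for all $w\ge0$. Let $R=\sqrt n/(\kappa(m+1)\kappa(d))$. There is a $w$ with $\alpha_h(w)=1$ for which the relaxation has value at least $R$ whenever $\omega_v<R$.*

*Proof.* Let $f$ be the value when the equality is relaxed to $\operatorname{Tr}X\le\omega_x$. By Theorem 2, $f(w)\ge R$ for some $w=\mathbf 1_Q$. Weak duality gives
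$$f(w)\le\|y\|_1+\omega_x\max\{0,\lambda_{\max}(C(w)-A(y))\}=\max\{\|y\|_1,L(y)\}.$$
Thus $\|y\|_1<R$ forces $L(y)\ge R$. $\square$

Algorithms for mixed packing and covering problems satisfy the constraints only up to a tolerance. We show that this tolerance must be polynomially small.

**Corollary 3.** *Add to (1) any number of constraints $\langle B_l,X\rangle\ge1$ with $B_l\succeq0$. Suppose that for all $w\ge0$ the value is at least $\alpha_h(w)$, and that it is at most $\rho\,\alpha_h(w)$ after the packing bounds are raised to $1+\epsilon$. Then $\rho\ge\epsilon\sqrt n/(\kappa(m)\kappa(d))$. A linear program of size $O(n)$ achieves $\rho=1+\epsilon\sqrt n$.*

*Proof.* Let $X_0$ satisfy all the constraints, and let $X$ satisfy the packing constraints. Then $X_0+\epsilon X$ is feasible for the relaxed program, so $\epsilon\langle C(w),X\rangle\le\rho\,\alpha_h(w)$. The packing constraints alone therefore give ratio $\rho/\epsilon$, and (2) applies.

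For the upper bound, maximize $\sum_{j\in V_h}w_jt_j$ over $s,t\ge0$ subject to $t_\emptyset\le1$ and
$$s_v+t_{v(0,b)}+t_{v(1,b)}\le1,\qquad s_v+t_v\ge1,$$
for all bits $b$ and all words $v$ of length less than $h$. Every stable set gives a feasible point: let $t$ indicate the words it contains and put $s_v=1-t_v$.

In the relaxed program, $t_\emptyset\le1+\epsilon$ and $t_{v(0,b)}+t_{v(1,b)}\le t_v+\epsilon$. A maximal clique $Q$ contains $2^h-1$ words of length less than $h$, so $\sum_{j\in Q}t_j\le1+\epsilon2^h$. By polarity the value is at most $(1+\epsilon\sqrt n)\,\alpha_h(w)$. $\square$

## A The matrix martingale

We use the following consequence of Lieb's concavity theorem. For fixed symmetric matrices $H,D_v$ and independent uniform signs $\varepsilon_v$,
$$
\mathbb E\operatorname{Tr}\exp\Big(H+\sum_v\varepsilon_vD_v\Big)\le\operatorname{Tr}\exp\Big(H+\frac12\sum_vD_v^2\Big).\tag{10}
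$$
It follows by applying [17, Corollary 3.3] to one sign at a time, using $\ln\cosh D\preceq D^2/2$ and the monotonicity of $\operatorname{Tr}\exp$.

*Proof of Lemma 2.* For a word $v$ of length $t$, let
$$B_v=2^{t-h}\sum_{j\text{ beginning with }v}\tilde B_j.$$
This is the expected sum of the $B_j(Q)$ over the nodes $j\in Q$ that begin with $v$, given that $Q$ contains $v$. Hence $0\preceq B_v\preceq A(\bar y_v)$.

Let $S_t$ be the set of words of length $t$ that $S$ contains, and define
$$M_t=\sum_{v\in S_t}B_v,\qquad Y_t=A\Big(\max_{v\in S_t}\bar y_v\Big)\succ0.$$
Then $M_0\preceq Y_0$, $M_h=\tilde B(S)$ and $Y_h=A(y^*(S))$. We need two properties of these sequences.

(a) *The $Y_t$ increase.* Fix $a$. A maximal clique containing $v$ contains exactly one of $v(a,0)$ and $v(a,1)$, each with conditional probability $1/2$. So $\bar y_v$ is the average of $\bar y_{v(a,0)}$ and $\bar y_{v(a,1)}$. If $v\in S_t$, then $S_{t+1}$ includes both of these words for one value of $a$. Therefore $Y_t\preceq Y_{t+1}$.

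(b) *The increments of $M_t$ are controlled by $M_t$ and $Y_t$.* Put $P_{v,a}=B_{v(a,0)}+B_{v(a,1)}$ and $\Delta_v=(P_{v,0}-P_{v,1})/2$. Since $P_{v,0}+P_{v,1}=2B_v$, we have $-B_v\preceq\Delta_v\preceq B_v$. Given $S_t$,
$$M_{t+1}=M_t+\sum_{v\in S_t}\varepsilon_v\Delta_v$$
with independent uniform signs $\varepsilon_v$.

Write $Z'=Y_t^{-1/2}ZY_t^{-1/2}$. For $v\in S_t$ we have $B_v'\preceq I$, and $\Delta_v'=(B'_v)^{1/2}H_v(B_v')^{1/2}$ for a symmetric contraction $H_v$. Thus
$$(\Delta'_v)^2=(B'_v)^{1/2}H_vB_v'H_v(B'_v)^{1/2}\preceq B_v',\qquad\text{and so}\qquad\sum_{v\in S_t}(\Delta_v')^2\preceq M_t'.$$

Now let
$$\theta_t=\frac2{t+2},\qquad\Psi_t=\operatorname{Tr}\exp\big(\theta_tY_t^{-1/2}M_tY_t^{-1/2}\big).$$
For $M\succeq0$, the matrix $Y^{-1/2}MY^{-1/2}$ has the same eigenvalues as $M^{1/2}Y^{-1}M^{1/2}$, and these do not increase when $Y$ increases. By (a), $\Psi_{t+1}\le\operatorname{Tr}\exp(\theta_{t+1}M_{t+1}')$. By (10) and (b),
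$$\mathbb E[\Psi_{t+1}\mid S_t]\le\operatorname{Tr}\exp\big((\theta_{t+1}+\theta_{t+1}^2/2)M_t'\big)\le\Psi_t,$$
where the last step uses $\theta_{t+1}+\theta_{t+1}^2/2\le\theta_t$.

Hence $\mathbb E\,\Psi_h\le\Psi_0\le ed$. Since $1/\theta_h=h/2+1$, the lemma holds with $\xi=\theta_h\lambda_{\max}(Y_h^{-1/2}M_hY_h^{-1/2})$. $\square$

## B Sampling cliques and stable sets

*Proof of Lemma 3.* Fix a maximal clique or maximal stable set $U$ of $G_p$, and let $W$ be a uniformly random set of the same kind. Call $W$ *good* for $U$ if $|W\cap U|\ge T=\beta p^2/196$. We first show that this event has probability $\pi\ge e^{-5\beta p}$.

Let $Z_t$ count the words of length $t$ contained in both sets. Given the past, $Z_{t+1}-Z_t$ is a sum of $Z_t$ independent signs in the case of cliques. It is half a sum of $2Z_t$ independent signs in the case of stable sets.

A sum of $k$ signs has second moment $k$ and fourth moment at most $3k^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt{k/2}$ with probability at least $1/24$. If $k\ge\beta$, split the signs into $\beta$ groups, each of size at least $k/(2\beta)$. This shows that their sum is at least $\sqrt{\beta k}/2$ with probability at least $24^{-\beta}$.

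So whenever $Z_t\ge\beta$, with conditional probability at least $24^{-\beta}$ we have
$$Z_{t+1}\ge Z_t+\tfrac13\sqrt{\beta Z_t}\ge\big(\sqrt{Z_t}+\tfrac17\sqrt\beta\big)^2.$$
With probability at least $4^{-\beta}$, the two sets agree on the first $\log_2\beta$ levels, after which $Z_t=\beta$. At least $p/2$ levels remain. Hence $\sqrt{Z_p}\ge p\sqrt\beta/14$ with probability at least $4^{-\beta}24^{-\beta p}\ge e^{-5\beta p}$, as claimed.

The words contained in $U$ form a binary tree, and the law of the common words is invariant under its automorphisms. So $\pi'=\Pr[W\text{ is good and }j\in W]$ is the same for all $j\in U$. Summing over $j$ gives $\pi'\ge2^{-p}\max\{T,1\}\,\pi$.

Draw $N=\lfloor e^{10\beta p}\rfloor\ge24\cdot4^pe^{5\beta p}$ independent samples $W_k$. Then $N\pi\ge N\pi'\ge24\cdot2^p$. By the Chernoff bounds [4], each of the following statements fails with probability at most $\exp(-3\cdot2^p)$:

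- at most $2N\pi$ samples are good for $U$;
- for a given $j\in U$, at least $N\pi'/2$ samples are good for $U$ and contain $j$.

Over all $U$ and $j$ there are at most $4^{2^p}(2^p+1)$ statements, so some outcome satisfies all of them. For this outcome, averaging over the good samples gives
$$\max_k\mathbf 1_{W_k}^\top w\ge\frac{\pi'}{4\pi}\,\mathbf 1_U^\top w\ge\frac{T}{2^{p+2}}\,\mathbf 1_U^\top w$$
for all $U$ and all $w\ge0$. The linear functions $(2^{p+2}/T)\,\mathbf 1_{W_k}^\top w$ therefore give the stated ratio. $\square$

## C Details for circuits

We proceed gate by gate and discard a few stable sets at each gate, in the manner of Razborov's approximation method [15]. This requires a converse to the scalar case of Lemma 2.

**Lemma 6.** *Let $u(Q)$ be a positive scalar function whose values differ by a factor of at most $R$. There is a scalar family $x$ with total $u$ such that $u^*(S)\le\kappa(R)\,\tilde x(S)$ for all $S$.*

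*Proof.* The families with total $u$ form a compact convex set. We need one that satisfies the linear inequalities $\bar u_j\le\kappa(R)\tilde x(S)$ for all $S$ and $j\in S$. By the minimax theorem and continuity, it suffices to satisfy any one strictly positive combination of them. That is, given a positive family $\nu$ on stable sets, we need an $x$ with
$$\mathbb E_S\sum_{j\in S}\nu_j(S)\bar u_j\le\kappa(R)\,\mathbb E_S[\nu(S)\tilde x(S)].\tag{11}$$

Let $x$ put all of $u(Q)$ on a node $j\in Q$ that maximizes $\bar\nu_j=\mathbb E[\nu(S)\mid j\in S]$. By (7) with the roles exchanged, the expectation on the right of (11) equals $\mu=\mathbb E_Q[u(Q)\nu^*(Q)]$.

By (7) and Lemma 2 with $d=m=1$, the left side of (11) is
$$\mathbb E_Q[u(Q)\tilde\nu(Q)]\le(h/2+1)\,\mathbb E_Q[\xi(Q)\,u(Q)\nu^*(Q)].$$
Property (a) in Appendix A gives $\nu^*(Q)\ge\mathbb E\,\nu$, and $\Pr[j\in S]=2^{-h}$ gives $\nu^*(Q)\le2^h\,\mathbb E\,\nu$. Hence $u(Q)\nu^*(Q)\le2^hR\mu$, and (8) yields (11). $\square$

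*Proof of Theorem 4.* Let $F_\ell$ be the function computed at an input or gate $\ell$, and let $F$ be the output. These functions are convex, nondecreasing and positively homogeneous. Put $w(Q)=\mathbf 1_Q+2^{-h}\mathbf 1$. Since $w(Q)\le2^{h+1}w(Q')$ for all $Q,Q'$, the values $F_\ell(w(Q))$ are positive and differ by a factor of at most $2^{h+1}$.

For every $\ell$ we construct a scalar family $x^\ell$ with total $F_\ell(w(Q))$ such that
$$F_\ell(\mathbf 1_S)\le K^{\operatorname{depth}(\ell)}\,\tilde x^\ell(S)\tag{12}$$
for all $S$ not yet discarded. For the input at node $i$, take $x_j(Q)=\mathbf 1[j=i]+4^{-h}$.

Consider a gate $\ell$ with value function $f$. Stack the families of its inputs into a vector family $x$, so that $f(x(Q))=F_\ell(w(Q))$. Take an optimal solution of (4) at $x(Q)$ and add $f(x(Q))/m$ to each coordinate. The result $y(Q)$ satisfies
$$C(x(Q))\preceq A(y(Q)),\qquad\|y(Q)\|_1=2F_\ell(w(Q)).$$
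Each coordinate of $y(Q)$ varies with $Q$ by a factor of at most $2^{h+2}s$.

Apply Lemma 2 and discard the sets $S$ with $\xi(S)>\ln(2es^2)$. By Markov's inequality they have probability at most $1/(2s)$. For the remaining sets, (4) gives
$$f(\tilde x(S))\le(h/2+1)\ln(2es^2)\sum_iy_i^*(S).$$
Apply Lemma 6 to each coordinate $y_i$, and let $x^\ell$ be half the sum of the resulting families. It has the required total, and $f(\tilde x(S))\le K\tilde x^\ell(S)$. Monotonicity and homogeneity of $f$ now carry (12) from the inputs of $\ell$ to $\ell$.

At least half of the sets $S$ survive all the gates, and each has $F(\mathbf 1_S)\ge\sqrt n$. At the output gate $\ell$, (12) therefore gives
$$\frac{\sqrt n}2\le K^r\,\mathbb E\,\tilde x^\ell(S)=K^r\,\mathbb E\,F(w(Q))\le2K^r\rho.$$
The last step uses $2^{-h}\mathbf 1=\mathbb E\,\mathbf 1_Q$, the convexity and homogeneity of $F$, and $F(\mathbf 1_Q)\le\rho$. $\square$
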